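\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Quality-of-Service in Multihop Wireless Networks: A Short Proof of the Diffusion Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Krishnan and Sharma proposed a delay-aware scheduling policy for multihop wireless networks and gave a diffusion approximation for it. We prove this approximation without fluid limits. The setting has i.i.d.\ arrivals and channels, bounded queue length targets, and heavy traffic at a single facet of the capacity region. The arrivals need only bounded second moments and a Lindeberg-type condition. If the scaled queue vector starts on the normal to the facet, it converges to a reflected Brownian motion along that normal. The proof uses one drift estimate for a cubic function and a pathwise comparison with a single server queue. When the limiting drift is negative, the scaled stationary distributions converge as well.
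\end{abstract}

\section{Introduction and Literature Review}
Backpressure scheduling stabilizes a multihop network throughout the interior of its capacity region \cite{TE,NMR}, but it does not distinguish between flows with different delay requirements. The policy of Krishnan and Sharma \cite{KS} (see also \cite{KS20}) gives extra weight to a flow whose backlog exceeds a target. Their main theorem states that, in heavy traffic, the workload converges to a reflected Brownian motion and the queue vector collapses onto a line. Their second theorem states that the stationary distributions converge too.

The usual route to such limits goes through fluid models. One shows that fluid paths approach an invariant set, cuts the diffusion time interval into many fluid time windows, and controls all the windows together. This is the method of Bramson \cite{Bramson} and Williams \cite{Williams}. Stolyar \cite{Stolyar} adapted it to MaxWeight, and Dai and Lin \cite{DL} extended it to processing networks. The proof in \cite{KS} follows \cite{Stolyar}. Sharifnassab, Tsitsiklis and Golestani \cite{STG} obtain the collapse within the same framework, from a sensitivity theorem for subgradient systems.

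A second line of work uses drift inequalities. Eryilmaz and Srikant \cite{ES} showed that the component of the queue vector orthogonal to the collapse direction has negative drift, and deduced collapse in steady state. The stationary regime is studied further in \cite{SS,HM}, and for approximate MaxWeight in \cite{HH}. Shah, Tsitsiklis and Zhong \cite{STZ} use a maximal inequality for the queue size to strengthen a collapse obtained from fluid models. Closest to our argument is the work of Liang, Tang and Xu \cite{LTX}, who prove finite time collapse for MaxWeight and use it to bound queue peaks. These drift proofs of collapse assume bounded arrivals.

This paper contributes the following.
\begin{itemize}
\item We show that the policy of \cite{KS} attains the backpressure weight up to an additive constant. Nothing else about the policy is needed.
\item We prove the diffusion limit under assumptions (H1)--(H3) of Section III, for initial states on the collapse line. A cubic test function gives the collapse with only second moments. An induction over slots then ties the workload to a single server queue. There are no fluid paths, time windows or exponential bounds, and the only limit theorem used is Donsker's.
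\item For negative limiting drift, we deduce the exchange of limits from one quadratic drift inequality.
\end{itemize}
The orthogonal drift is the idea of \cite{ES}. That no service is lost near the collapse line is the idea of \cite{Stolyar}, and is also used in \cite{LTX}. The quadratic inequality appears for MaxWeight in \cite[Lemma 13]{SS}. Our part is to combine these with the cubic estimate and the comparison into a short proof of the process limit.

Section II sets up the model. Section III states the main theorem and explains three points at which the formulation in \cite{KS} must be made precise or corrected. Section IV proves the theorem, and Section V treats stationary distributions.

\section{System Model and Control Policy}
Time is slotted. A flow is named by its destination $f$ and has a fixed route. Each node $i\ne f$ on the route keeps a queue $Q_i^f$, and $Q_f^f=0$. There are $d$ queues, and $Q(t)\in\mathbb Z_+^d$ lists their lengths at the end of slot $t$.

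The channel states $H(t)$ are i.i.d.\ with law $\gamma$ on a finite set. The exogenous arrival vectors $\xi(t)\in\mathbb Z_+^d$ are i.i.d.\ with mean $\lambda$. The arrivals, the channels and $Q(0)$ are independent.

An allocation $\mu=(\mu_{ij}^f)$ says how many packets of flow $f$ may cross link $(i,j)$. Routes, interference and link rates determine a finite set $\mathcal M_h$ of allocations feasible in channel state $h$. These are nonnegative integer vectors, and lowering an entry preserves feasibility. (The Appendix covers non-integer rates.) The net outflow under $\mu$ is
\[
(N\mu)_i^f=\sum_j\mu_{ij}^f-\sum_k\mu_{ki}^f ,
\]
and we put $\mathcal D_h=\{N\mu:\mu\in\mathcal M_h\}$.

In slot $t$, let $q=Q(t-1)$, $h=H(t)$, $q^f=\sum_iq_i^f$ and $q_{ij}^f=(q_i^f-q_j^f)^+$. The policy of \cite{KS} chooses
\begin{gather}
\mu^*\in\arg\max_{\mu\in\mathcal M_h}\sum_{i,j,f}\alpha(q^f,\overline Q^f)\,q_{ij}^f\,\mu_{ij}^f,\label{policy}\\
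\alpha(x,\bar x)=1+\frac{a_1}{1+e^{-a_2(x-\bar x)}}.\notag
\end{gather}
Here $\overline Q^f\ge0$ is the target of flow $f$, $a_1\ge0$, and $a_2>0$ may depend on the flow. As in \cite{KS}, nothing is allocated where $q_{ij}^f=0$.

A queue that holds fewer packets than it is allocated sends what it has. Every other queue sends its full allocation. Ties, and the choice of links at a short queue, are settled by a fixed rule, possibly randomized, that depends only on $(q,h)$. If $\tilde\mu\le\mu^*$ is the vector of actual transmissions, then
\begin{equation}\label{dyn}
Q(t)=Q(t-1)+\xi(t)-s(t),\quad s(t)=N\tilde\mu\in\mathcal D_h .
\end{equation}

Finally, set
\begin{gather*}
\rho_h(q)=\max_{z\in\mathcal D_h}\ip qz,\qquad \rho(q)=\sum_h\gamma_h\rho_h(q),\\
\mathcal C=\sum_h\gamma_h\conv\mathcal D_h-\R_+^d .
\end{gather*}
The set $\mathcal C$ is a polyhedron, and $\rho(q)=\max_{z\in\mathcal C}\ip qz$ for $q\ge0$. When every queue can be drained along its route, the capacity region $\Lambda$ has closure $\mathcal C\cap\R_+^d$ \cite{TE,NMR}. We use this classical fact only to compare our hypotheses with those of \cite{KS}.

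\subsection{Notational Convention}
The Euclidean norm is $|\cdot|$, and $\Rightarrow$ is weak convergence. For processes it refers to the Skorohod space $\mathscr D[0,\infty)$. We write $\E_t$ for expectation given the history up to the end of slot $t$. The letter $C$ denotes a constant that may change between occurrences but does not depend on $n$, $t$ or the state. We fix $m$ such that $\sum_{i,j,f}\mu_{ij}^f\le m$ for all feasible $\mu$, so that $|z|\le2m$ on each $\mathcal D_h$. The one-dimensional reflection map is
\[
\Gamma(u)(t)=u(t)-\min\Big\{0,\inf_{r\le t}u(r)\Big\}.
\]

\section{The Scaling Regime}
\subsection{Diffusion Scaling}
Let $n\to\infty$ along any sequence of integers. The $n$-th system has arrivals $\xi^n$ with mean $\lambda^n$. The network, the channel law and $a_1,a_2$ are fixed. The targets may vary with $n$ but stay bounded, as they do for the choice $\overline Q^f=\lambda^f\overline D$ of \cite{KS}. We assume the following.
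\begin{itemize}
\item[(H1)] $\lambda^n\to\lambda^*$, a point in the relative interior of a facet of $\mathcal C$ with outer unit normal $\psi$, and
\[
n\ip\psi{\lambda^n-\lambda^*}\to b^*\in\R.
\]
\item[(H2)] $\sup_n\E|\xi^n|^2<\infty$, and $n^2\,\Prob(|\xi^n|>\epsilon n)\to0$ for every $\epsilon>0$.
\item[(H3)] $\Var\big(\ip\psi{\xi^n}\mathbf 1\{|\xi^n|\le n\}\big)\to\sigma_A^2$.
\end{itemize}
For example, (H2) and (H3) hold if the variables $|\xi^n|^2$ are uniformly integrable and $\Var\ip\psi{\xi^n}\to\sigma_A^2$.

Since $\mathcal C$ is closed downwards, $\psi\ge0$. Some entries of $\psi$ may be zero. Define the workload and the scaled processes by
\begin{gather*}
W^n(t)=\ip\psi{Q^n(t)},\\
\hat q^n(t)=\frac{Q^n(\lfloor n^2t\rfloor)}n,\qquad \hat w^n(t)=\frac{W^n(\lfloor n^2t\rfloor)}n ,
\end{gather*}
and let $\sigma^2=\sigma_A^2+\Var\rho_{H(1)}(\psi)$.

\begin{thm}\label{main}
Assume (H1)--(H3), and let $\hat q^n(0)\Rightarrow\psi w_0$ for a random variable $w_0\ge0$. Then
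\[
(\hat w^n,\hat q^n)\Rightarrow(\hat w,\psi\hat w),
\]
where $\hat w=\Gamma(\hat u)$, $\hat u(t)=w_0+b^*t+\sigma\mathscr B(t)$, and $\mathscr B$ is a standard Brownian motion independent of $w_0$.
\end{thm}

\subsection{Relation to the Original Statement}
Theorem 1 of \cite{KS} has a constant $w_0$ and places $\lambda^*$ in the relative interior of a facet of $\Lambda$. Leaving aside the facets $\{\lambda_i^f=0\}$, which do not describe heavy traffic, such a point has positive coordinates. The closure of $\Lambda$ agrees with $\mathcal C$ near it, so (H1) holds. Working with $\mathcal C$ also allows relay queues that have no exogenous arrivals.

The first half of (H2) is the variance assumption of \cite{KS}. The uniform law of large numbers assumed there bounds the jumps of the scaled arrival process, and so gives $\max_{t\le n^2}|\xi^n(t)|/n\to0$. Thus $(1-\Prob(|\xi^n|>\epsilon n))^{n^2}\to1$, which is the second half.

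Three further points need comment.
\begin{enumerate}
\item Condition (H3) is implicit in \cite{KS}, where Donsker's theorem is applied to an arrival law that changes with $n$. It costs no generality. By (H2) the variances in (H3) are bounded, so Theorem \ref{main} always applies along subsequences. Different limit points give limits with different quadratic variations. Hence $\hat w^n$ converges only if (H3) holds.
\item In \cite{KS} the collapse direction $\phi$ is defined by $\alpha(\phi)\phi=k\psi$ for some $k>0$. The policy evaluates $\alpha$ at unscaled backlogs, so $\alpha$ must be read here as its limiting value $1+a_1$. The identity $\hat w^n=\ip\psi{\hat q^n}$ then fixes the scale, and $\phi=\psi$. No other $\phi$ can be correct when $\sigma>0$, as Theorem \ref{main} shows for a network that starts empty.
\item For independent arrival streams, the variance at queue $(i,f)$ enters $\sigma^2$ with the factor $(\psi_i^f)^2$. This factor is missing from \cite[Lemma 2]{KS}.
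\end{enumerate}

\section{Brownian Limit}
We often omit the superscript $n$. Write $q_\perp=q-\psi\ip\psi q$ and $Y(t)=Q(t)_\perp$. We will show that $Y$ stays small, and that $W$ follows a single server queue with an error controlled by $Y$.

By (H1), there is $\delta>0$ such that $\lambda^*+z\in\mathcal C$ whenever $z\perp\psi$ and $|z|\le\delta$. Taking $z$ in the direction of $q_\perp$ gives
\begin{equation}\label{facet}
\rho(q)\ge\ip q{\lambda^*}+\delta|q_\perp|\quad(q\ge0).
\end{equation}
Also $\rho(\psi)=\ip\psi{\lambda^*}$, because $\psi$ is an outer normal at $\lambda^*$.

The first lemma disposes of both the weights $\alpha$ and the short queues.

\begin{lem}\label{approx}
In every slot, with $q=Q(t-1)$ and $h=H(t)$,
\[
\ip q{s(t)}\ge\rho_h(q)-C .
\]
\end{lem}
\begin{proof}
The policy maximizes $\sum\omega_{ij}^f\mu_{ij}^f$, where $\omega_{ij}^f=\alpha(q^f,\overline Q^f)q_{ij}^f/(1+a_1)$. Since $q_{ij}^f\le q^f$,
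\[
0\le q_{ij}^f-\omega_{ij}^f\le\frac{q^f}{1+e^{a_2(q^f-\overline Q^f)}}\le\overline Q^f+\frac1{a_2}\le C .
\]
So for every $\mu\in\mathcal M_h$,
\begin{align*}
\ip q{N\mu}&=\sum(q_i^f-q_j^f)\mu_{ij}^f\le\sum\omega_{ij}^f\mu_{ij}^f+Cm\\
&\le\sum q_{ij}^f\mu_{ij}^{*f}+Cm .
\end{align*}
The vectors $\tilde\mu$ and $\mu^*$ differ only where $q_i^f<m$, so replacing $\mu^*$ by $\tilde\mu$ lowers the last sum by at most $m^2$. Since $\tilde\mu$ vanishes where $q_i^f\le q_j^f$, we have $\sum q_{ij}^f\tilde\mu_{ij}^f=\ip q{s(t)}$.
\end{proof}

Define the service lost in slot $t$ and the net input of work by
\begin{align*}
v(t)&=\rho_{H(t)}(\psi)-\ip\psi{s(t)}\in[0,4m],\\
x(t)&=\ip\psi{\xi(t)}-\rho_{H(t)}(\psi).
\end{align*}
The variables $x(t)$ are i.i.d., and \eqref{dyn} gives
\begin{equation}\label{work}
W(t)=W(t-1)+x(t)+v(t).
\end{equation}

\begin{lem}\label{two}
Let $w=W(t-1)$ and $y=Y(t-1)$.
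\begin{itemize}
\item[(a)] If $v(t)>0$, then $w\le C(1+|y|)$.
\item[(b)] For large $n$, $\ \E_{t-1}\ip y{\xi(t)-s(t)}\le C-\frac\delta2|y|$.
\end{itemize}
\end{lem}
\begin{proof}
Substituting $q=w\psi+y$ in the left side of Lemma \ref{approx} gives
\begin{equation}\label{key}
\ip y{s(t)}\ge w\,v(t)+\rho_h(q)-w\rho_h(\psi)-C .
\end{equation}

(a) We have $\rho_h(q)\ge w\rho_h(\psi)-2m|y|$ and $\ip y{s(t)}\le2m|y|$. Hence $w\,v(t)\le4m|y|+C$. The loss $v(t)$ lies in a fixed finite set, so its positive values are bounded away from zero.

(b) Drop the term $w\,v(t)\ge0$ from \eqref{key} and average over $h$. By \eqref{facet} and $\rho(\psi)=\ip\psi{\lambda^*}$,
\[
\E_{t-1}\ip y{s(t)}\ge\ip y{\lambda^*}+\delta|y|-C .
\]
It remains to take $n$ so large that $|\lambda^n-\lambda^*|\le\delta/2$.
\end{proof}

Part (a) yields the comparison. Let $L$ be the single server queue driven by $x$:
\[
L(0)=W(0),\qquad L(t)=(L(t-1)+x(t))^+ .
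\]

\begin{lem}\label{compare}
On every sample path and for every $t$,
\[
0\le W(t)-L(t)\le C\Big(1+\max_{k\le t}|Y(k)|\Big).
\]
\end{lem}
\begin{proof}
The lower bound follows by induction from \eqref{work}, since $v\ge0$ and $W\ge0$. For the upper bound, $L(t)\ge L(t-1)+x(t)$ gives
\[
W(t)-L(t)\le W(t-1)-L(t-1)+v(t).
\]
If $v(t)=0$, the gap does not grow. If $v(t)>0$, the new gap is at most $W(t-1)+4m$, which is at most $C(1+|Y(t-1)|)$ by Lemma \ref{two}(a).
\end{proof}

Part (b) yields the collapse. We use the cube because an expected growth of $o(n)$ per slot adds up, over $n^2T$ slots, to $o(n^3)$.

\begin{lem}\label{collapse}
Suppose that (H1) and (H2) hold, that $|\xi^n|\le\eta_nn$ for constants $\eta_n\to0$, and that $Y^n(0)/n\to0$ in probability. Then, for each $T$, $\ \max_{t\le n^2T}|Y^n(t)|/n\to0$ in probability.
\end{lem}
\begin{proof}
The Hessian of $y\mapsto|y|^3$ has norm $6|y|$, so Taylor's formula gives
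\[
|y+\zeta|^3\le|y|^3+3|y|\big(\ip y\zeta+|\zeta|^2\big)+|\zeta|^3 .
\]
Take $y=Y(t-1)$ and $\zeta=(\xi(t)-s(t))_\perp$. As $|\zeta|\le|\xi(t)|+2m$, we have $\E_{t-1}|\zeta|^2\le C$ and $\E_{t-1}|\zeta|^3\le C(1+\eta_nn)$. For large $n$, Lemma \ref{two}(b) then gives
\begin{align*}
\E_{t-1}|Y(t)|^3-|y|^3&\le3|y|\big(C-\tfrac\delta2|y|\big)+C(1+\eta_nn)\\
&\le C(1+\eta_nn),
\end{align*}
because the quadratic in $|y|$ is bounded above.

Fix $\epsilon>0$. Sum this inequality up to the first time that $|Y|>\epsilon n$, or up to $\lfloor n^2T\rfloor$ if that comes sooner. Dividing by $n^3$, we get
\begin{multline*}
\epsilon^3\,\Prob\Big(\max_{t\le n^2T}|Y(t)|>\epsilon n\ \Big|\ Q(0)\Big)\\
\le|Y(0)/n|^3+CT(n^{-1}+\eta_n).
\end{multline*}
The right side tends to zero in probability. The left side is bounded, so its expectation tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
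We first truncate the arrivals. By (H2), we can let $\eta_n\in(0,1]$ tend to zero so slowly that
\[
p_n=\Prob(|\xi^n|>\eta_nn)=o(n^{-2}).
\]
Replace $\xi^n$ by $\xi^n\mathbf 1\{|\xi^n|\le\eta_nn\}$ and keep the policy unchanged. The first $n^2T$ slots are affected with probability at most $n^2Tp_n\to0$. The mean changes by at most $(p_n\E|\xi^n|^2)^{1/2}=o(1/n)$, so (H1) is preserved. The new vector is within $np_n^{1/2}\to0$ of $\xi^n\mathbf 1\{|\xi^n|\le n\}$ in $L^2$. We may therefore assume that $|\xi^n|\le\eta_nn$ and $\Var\ip\psi{\xi^n}\to\sigma_A^2$.

For each $n$, the variables $x^n(k)$ are now i.i.d.\ and bounded by a constant that is $o(n)$. Moreover $n\E x^n\to b^*$ and $\Var x^n\to\sigma^2$. Under these conditions, Donsker's theorem for triangular arrays \cite[Ch.~7, Thm.~1.4]{EK} states that $n^{-1}\sum_{k\le n^2t}x^n(k)\Rightarrow b^*t+\sigma\mathscr B(t)$ as processes. The sum is independent of $Q^n(0)$, so
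\[
\hat u^n(t):=\hat w^n(0)+\frac1n\sum_{k\le n^2t}x^n(k)\Rightarrow\hat u(t)
\]
as processes.

Solving the recursion for $L$ gives $L^n(\lfloor n^2t\rfloor)/n=\Gamma(\hat u^n)(t)$. The map $\Gamma$ is Lipschitz in the uniform norm on each $[0,T]$, and $\hat u$ is continuous. Hence $\Gamma(\hat u^n)\Rightarrow\hat w$. Finally, $Q=\psi W+Y$, so Lemma \ref{compare} gives
\[
\sup_{t\le T}\big|\hat q^n(t)-\psi\,\Gamma(\hat u^n)(t)\big|\le\frac Cn\Big(1+\max_{k\le n^2T}|Y^n(k)|\Big).
\]
The right side tends to zero in probability by Lemma \ref{collapse}. Since $\hat w^n=\ip\psi{\hat q^n}$, the theorem follows.
\end{proof}

\section{Exchange of Limits}
Now let $b^*<0$. Then, from any initial law, $\hat w(t)$ converges in distribution as $t\to\infty$ to an exponential variable $\hat w(\infty)$ with mean $\sigma^2/(2|b^*|)$ \cite{Harrison}. If $\sigma=0$, this variable is zero. For $\sigma>0$ and $b^*\ge0$ the limit process has no stationary law, so the sign condition is also needed in \cite[Theorem 2]{KS}.

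\begin{thm}\label{stat}
Assume (H1)--(H3) with $b^*<0$. For large $n$, the chain $Q^n$ has a stationary distribution. If $Q^n(\infty)$ has any such distribution, then
\[
Q^n(\infty)/n\Rightarrow\psi\,\hat w(\infty).
\]
\end{thm}
\begin{proof}
Let $g_n(q)=|b^*|\ip\psi q/n+\delta|q_\perp|$. Start the chain at $q$ and expand the square in \eqref{dyn}. For large $n$, Lemma \ref{approx}, \eqref{facet} and (H1) give
\begin{align*}
\E_q|Q(1)|^2-|q|^2&\le2\ip q{\lambda^n}-2\rho(q)+C\\
&\le2\ip q{\lambda^n-\lambda^*}-2\delta|q_\perp|+C\\
&\le C-g_n(q).
\end{align*}
Summing over $T$ slots,
\[
\frac1T\sum_{t<T}\E_q\,g_n(Q(t))\le C+\frac{|q|^2}T .
\]
The sublevel sets of $g_n$ in $\mathbb Z_+^d$ are finite. So the time averaged laws are tight as $T\to\infty$, and any limit point is stationary. For any stationary law $\pi_n$ and any $K>0$, the same bound gives
\[
\int\min(K,g_n)\,d\pi_n\le\int\min\big(K,C+|q|^2/T\big)\,\pi_n(dq).
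\]
Letting $T\to\infty$ and then $K\to\infty$ shows that $\int g_n\,d\pi_n\le C$.

Start the $n$-th system from $\pi_n$. The last bound shows that $\hat w^n(0)$ is tight and that $Y^n(0)/n\to0$ in probability. We finish in the standard way \cite{GZ}. Take any subsequence along which $\hat w^n(0)\Rightarrow w_0$. Theorem \ref{main} applies along it, so $\hat w^n(t)\Rightarrow\hat w(t)$ for each $t$. By stationarity, $\hat w(t)$ has the law of $w_0$. Letting $t\to\infty$ identifies this law as that of $\hat w(\infty)$. Every subsequential limit is thus the same, and $\hat q^n(0)\Rightarrow\psi\hat w(\infty)$.
\end{proof}

\section{Conclusion}
With bounded targets, the policy of \cite{KS} is within a constant of backpressure. Under (H1)--(H3), this one fact controls both the distance to the collapse line and the service lost, and it gives the Brownian limit directly. The limit does not depend on the targets or on $a_1$ and $a_2$. Targets that grow with $n$, and heavy traffic at several facets at once, are not covered.

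\appendix
\subsection{Non-integer Rates}
Theorem \ref{main} remains true for real-valued queues, with $\mathcal M_h$ a finite set of nonnegative real vectors that is closed under setting entries to zero. In that case $s(t)\in\conv\mathcal D_h$. Every step of Section IV is unchanged except Lemma \ref{two}(a), where $v(t)$ need no longer lie in a finite set.

Suppose that $v(t)>0$. If $\ip\psi{N\mu^*}<\rho_h(\psi)$, apply the proof of part (a) to $N\mu^*$ in place of $s(t)$. This vector lies in the finite set $\mathcal D_h$ and also satisfies Lemma \ref{approx}.

Otherwise $\ip\psi{N\tilde\mu}<\ip\psi{N\mu^*}$, so some queue with $\psi_i^f>0$ was short. Then
\[
\psi_i^fw\le q_i^f+|y|\le m+|y|,
\]
which again gives $w\le C(1+|y|)$.
\end{document}
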